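# ENDOGENOUS IN-CONTEXT LEARNING BY COMPARISON: A SHORT PROOF OF THE BIAS CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer (TF) that learns regression in context inherits a bias when a hidden confounder drives both features and labels. Wang et al. (2026) describe this bias for one layer of linear attention in two main theorems, one on pre-training and one on prediction. We give a short proof of both. Up to a constant, the training loss is a squared distance to the confounded regression coefficient. One explicit attention head makes this squared distance $O(1/n)$ for prompts of length $n$, so every minimizer does too. The argument gives explicit constants, removes a boundedness hypothesis, and yields a two-sided prediction bound whose error vanishes with $n$. We also correct three auxiliary claims of the original analysis.

## 1 INTRODUCTION

In-context learning (ICL) lets a frozen TF predict a label from the examples in its prompt. For linear regression with exogenous noise, an optimal layer of linear attention performs one step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2023; Zhang et al., 2024a).

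Wang et al. (2026) allow the noise to be correlated with the features, a setting they call **Endogenous ICL (EICL)**. Their proof splits the loss by coordinates, argues by induction that the pieces can be minimized simultaneously, and expands fourth moments block by block. It then recovers the prediction bias from the gradient and treats general covariances separately. This raises two questions:

1. *Can the bias be found without analyzing the structure of the minimizer?*
2. *What are the constants in the two theorems?*

We answer both by comparing the minimizer with a single explicit TF. Our contributions are as follows:

- We derive both main theorems from one elementary lemma. The proof uses no coordinate decomposition, induction or reduction to diagonal covariance, and the second theorem no longer depends on the first.
- We identify the limiting bias as $\sigma^2\Sigma^{-1}r$, with error $O(n^{-1/2})$.
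- We show that the original stationarity claim, the matrix entries in the original appendix, and the claimed cancellation of bias are false. What we prove are the two main-text statements, with correct constants.

## 2 Preliminaries and Problem Setting

We write $\|u\|_\Sigma^2=u^\top\Sigma u$, $\langle A,B\rangle=\operatorname{tr}(AB^\top)$ and $\|X\|_{L^2}^2=\mathbb E X^2$. A label such as (W19) refers to an equation in the review version of Wang et al. (2026).

### 2.1 In-context learning

**Data generation.** Each prompt has a task $w_\star\sim\mathcal N(0,I_d)$ and labels $y^{(i)}=w_\star^\top x^{(i)}+\epsilon^{(i)}$ for $i\le n+1$. Put
$$m^{(i)}=\begin{pmatrix}x^{(i)}\\y^{(i)}\end{pmatrix},\qquad Z=\frac1n\sum_{i=1}^n m^{(i)}m^{(i)\top}=\begin{pmatrix}\hat\Sigma&z\\z^\top&*\end{pmatrix}.$$

**Linear transformer.** The input $M$ has columns $m^{(1)},\dots,m^{(n)},(x^{(n+1)},0)$. The layer returns $M+\frac1nSMCM^\top TM$, where $C=\operatorname{diag}(I_n,0)$. The prediction $\hat y$ is minus the bottom-right entry. If $s^\top$ is the last row of $S$ and $t_j$ is column $j$ of $T$, multiplying out gives
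$$\hat y=\hat w^\top x^{(n+1)},\qquad \hat w[j]=-\langle Z,G^j\rangle,\qquad G^j=st_j^\top. \tag{1}$$
We call $\hat w$ the *meta-weight* of $G=(G^1,\dots,G^d)$. The loss is $\mathcal L(G)=\mathbb E(\hat y-y^{(n+1)})^2$, with signs as in (W19).

**Pre-trained weights.** Let $G^b$ be a global minimizer of $\mathcal L$, with meta-weight $w^b$. We cover minimization over either of two classes:

- the *single-head class* (1);
- the *free class*, in which the $G^j$ are arbitrary matrices. This is the class in which the first-order condition (W36) is valid.

### 2.2 Endogenous ICL

**Assumption 1 (No interference).** *The pairs $(x^{(i)},\epsilon^{(i)})$ are i.i.d., centered, independent of $w_\star$, and have finite fourth moments. The covariance $\Sigma=U\Lambda U^\top$ of $x$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, has least eigenvalue $\lambda_{\min}>0$.*

**Assumption 2 (Linear confounding).** *We have $x=r\epsilon+\kappa$, where $\kappa$ is independent of $\epsilon$, $\mathbb E\kappa_j=0$ and $\mathbb E\kappa_j^2=1$.*

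The original proof uses these conditions together with Gaussianity of $x$. We need Gaussianity only for the closed forms in Theorem 1(ii). Set
$$\sigma^2=\mathbb E\epsilon^2,\qquad c=\mathbb E[x\epsilon]=\sigma^2r,\qquad \delta=\Sigma^{-1}c,$$
and let $\kappa_Z$ bound the variances of the entries of $mm^\top$. Given $w_\star$, the mean of $xy$ is $\Sigma w_\star+c$, and the mean of $y^2$ is $w_\star^\top\Sigma w_\star+2c^\top w_\star+\sigma^2$. Hence
$$\Gamma:=\mathbb EZ=\begin{pmatrix}\Sigma&c\\c^\top&\operatorname{tr}\Sigma+\sigma^2\end{pmatrix},\qquad J(u):=\mathbb E[(u^\top w_\star)Z]=\begin{pmatrix}0&\Sigma u\\u^\top\Sigma&2c^\top u\end{pmatrix}. \tag{2}$$

**Reference weights.** The "U_weights" $G^u$ have $s=(v,0)$ and $t_j=-\eta e_j$, so their meta-weight is $w^u=\eta\hat\Sigma v$. We allow every real $\eta$, which covers both (W5) and (W32).

In the original, $v$ is the prompt's own task $w_\star$, but it is held fixed when the gradient is averaged over tasks. We treat both conventions: *matched* ($v=w_\star$) and *frozen* ($v$ deterministic).

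**Definition 1 (Divergences).** *Let $\nabla_j$ be the gradient under deterministic perturbations of $G^j$. Then*
$$\Delta^j_{pre}=\nabla_j\mathcal L(G^b)-\nabla_j\mathcal L(G^u),\qquad \Delta^w_{est}=w^u-w^b.$$

### 2.3 The Two Statements to Be Proved

With $\tilde U=\operatorname{diag}(U,1)$, the first main theorem of Wang et al. states that
$$\Delta^j_{pre}=\tilde U(r_jK+R)\tilde U^\top \tag{T1}$$
for matrices $K,R$ formed from constants of the model. Their $K$ also involves $r$; see (W31).

The second states that, with probability at least $1-\sum_{l=1}^d q_l$,
$$\Delta^w_{est}[j]\ge r_j\,\mathcal O_n\Big(\sigma^2\sum_l r_l\sum_k w_\star[k]\Big)+\mathcal O\Big(\kappa_Z\sum_l\sqrt{\kappa_Z/q_l}\Big). \tag{T2}$$
Here $\mathcal O_n$ hides a factor that stays bounded in $n$. The last term is an error to be subtracted: with a positive coefficient, letting $q_l\to0$ would force $\Delta^w_{est}[j]=+\infty$.

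The original also assumes $\alpha_1\le\min_{k,l}Z_{kl}\le\alpha_2$. Gaussian features do not satisfy this almost surely, and we do not use it.

## 3 Why and by How Much Do Hidden Confounders Bias ICL?

**Theory Sketch.** (1) Section 3.1 writes the loss as a squared distance to $w_\star+\delta$ and bounds its minimum. (2) Section 3.2 differentiates this expression. (3) Section 3.3 applies Markov's inequality. All proofs are in Appendix A.

### 3.1 Comparison Weights

Let $G^0$ be the single head with $s=e_{d+1}$ and $t_j=-(\Sigma^{-1}e_j,0)$. Its meta-weight is $\Sigma^{-1}z$.

**Lemma 1 (Comparison).** *For every deterministic $G$, and for every deterministic perturbation $G$ of $G^u$,*
$$\mathcal L(G)=\mathbb E\|\hat w-w_\star-\delta\|_\Sigma^2+\sigma^2-\|\delta\|_\Sigma^2. \tag{3}$$
*In either class,*
$$\mathbb E\|w^b-w_\star-\delta\|_\Sigma^2\le\rho^2:=\frac{d\kappa_Z}{n\lambda_{\min}}. \tag{4}$$

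For a single head we only ever use $\mathcal L(G^b)\le\mathcal L(G^0)$. The results therefore hold for every head trained at least as well as $G^0$.

### 3.2 Bias in the Pre-training Phase

**Theorem 1 (Deviation of the Parameters).** *Under Assumptions 1 and 2, fix $j$ and put $a=\Sigma e_j$. For every $n$,*
$$\Delta^j_{pre}=-2\sigma^2r_j\,\Gamma+2Q_j+N_j, \tag{5}$$
*where $Q_j=\mathbb E[a^\top(w^u-w_\star)\,Z]$ and $N_j=\nabla_j\mathcal L(G^b)$ satisfy the following.*

*(i) In the free class, $N_j=0$. In the single-head class, $\|N_j\|_F\le2\rho\,(\Sigma_{jj}\mathbb E\|m\|^4)^{1/2}=O(n^{-1/2})$.*

*(ii) Let $x\sim\mathcal N(0,\Sigma)$ and $H=av^\top+va^\top$. In the matched and frozen conventions, respectively,*
$$Q_j=J\Big(\eta\Sigma a-a+\frac\eta n\big(\Sigma a+(\operatorname{tr}\Sigma)a\big)\Big), \tag{6}$$
$$Q_j=\eta(a^\top\Sigma v)\Gamma-J(a)+\frac\eta n\begin{pmatrix}\Sigma H\Sigma&\Sigma Hc\\c^\top H\Sigma&\operatorname{tr}(\Sigma H\Sigma)+c^\top Hc\end{pmatrix}. \tag{7}$$

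*In particular, (T1) holds with*
$$K=-2\sigma^2\begin{pmatrix}\Lambda&\sigma^2U^\top r\\\sigma^2r^\top U&\operatorname{tr}\Lambda+\sigma^2\end{pmatrix},\qquad R=\tilde U^\top(2Q_j+N_j)\tilde U.$$

**Remark 1 (Separating $r_j$ from $R$).** The original computes with $N_j=0$ and $\Sigma=\Lambda$. In that setting (6) is $\gamma_jJ(e_j)$, where
$$\gamma_j=\lambda_j\big(\eta\lambda_j-1+\eta(\lambda_j+\operatorname{tr}\Lambda)/n\big).$$
The only entry of $R$ involving $r$ is then the corner $4\gamma_j\sigma^2r_j$. Moving it into $r_jK$ leaves an $R$ that depends only on $\Lambda,\eta,n$.

Likewise (7) is a polynomial in $r$, and its monomials containing $r_j$ can be moved into $r_jK$. The other $r_l$ necessarily remain (Appendix B.2). Since (5) is linear in $e_j$, the same holds for general $\Sigma$ when $j$ and $r$ refer to its eigenbasis.

### 3.3 Bias in the ICL Prediction Phase

At prediction time the reference weights belong to the prompted task, so $v=w_\star$. Put $C_0=|\eta|+1/\lambda_{\min}$, and let $q_1,\dots,q_d>0$.

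**Theorem 2 (Prediction Bias).** *Under Assumptions 1 and 2, in either class,*
$$\Delta^w_{est}=\underbrace{-\sigma^2\Sigma^{-1}r}_{\text{confounding}}+\underbrace{(\eta\Sigma-I)w_\star}_{\text{error of the reference step}}+\ \zeta,\qquad \|\zeta_j\|_{L^2}\le C_0\sqrt{\frac{d\kappa_Z}{n}}. \tag{8}$$
*Hence, for each $j$, with probability at least $1-\sum_lq_l$,*
$$|\zeta_j|\le\frac{C_0}{\sqrt n}\sum_l\sqrt{\kappa_Z/q_l}.$$

**Corollary 1 (The Form (T2)).** *For any real $C_1$, put $C_2=1+(1+\sqrt d)C_0+d|C_1|$. With probability at least $1-\sum_lq_l$,*
$$\Delta^w_{est}[j]\ge C_1r_j\sigma^2\sum_lr_l\sum_kw_\star[k]-C_2\kappa_Z\sum_l\sqrt{\kappa_Z/q_l}.$$

The probabilities are over the task and the prompt, as in (W59). Both results also hold for each fixed task, with the errors multiplied by a constant depending only on $d$ and that task.

**Remark 2 (Proportionality).** Since Corollary 1 holds for every $C_1$, the form (T2) does not determine the leading term. Theorem 2 does. Moreover, $w^b-w_\star\to\delta$ in $L^2$ by (4), and
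$$\delta_j=\frac{\sigma^2}{\lambda_j}\,r_j\quad\text{if }\Sigma=\Lambda,\qquad\qquad \delta_j=\frac{\sigma^2}{1+\sigma^2\|r\|^2}\,r_j\quad\text{if }\operatorname{Cov}\kappa=I.$$
The second formula follows from $\Sigma r=(1+\sigma^2\|r\|^2)r$. In both cases the bias is a multiple of $r_j$ and persists for long prompts.

## 4 Related Work

**Optimal Linear Attention.** The reduction (1) is from Ahn et al. (2023). The head $G^0$ is a preconditioned form of the construction of von Oswald et al. (2023). Mahankali et al. (2023, Lemma 1) complete the square in the exogenous loss, and they use symmetries like those in Appendix B.1. Zhang et al. (2024a) show that a head trained on clean data approaches the best linear predictor for general test labels.

The closest precedent for Lemma 1 is in Zhang et al. (2024b). For a task prior with non-zero mean, they observe that one gradient step bounds the optimal excess risk by $O(1/n)$. Jointly Gaussian EICL is an instance of their model, with prior mean $\delta$. Our contribution is to show that this comparison suffices for both EICL theorems.

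**Confounding in ICL.** The vector $\delta$ is the classical endogeneity bias of least squares. Liang et al. (2025) show that TFs can remove it using instruments. Vlontzos et al. (2026) and Bai (2026) compute confounding effects for learners assumed to perform ridge or least-squares regression. Here the learner is defined by minimizing the attention loss.

## 5 Conclusion

Both EICL bias theorems follow from completing a square and testing one attention head. To leading order, the trained layer has exactly the bias of ordinary least squares. We have not addressed deeper models or the separate DDbias procedure of Wang et al.

## REFERENCES

K. Ahn, X. Cheng, H. Daneshmand, and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.

Z.-H. Bai. Forecasting associations, not interventions: A preregistered causal audit of covariate-aware time series foundation models. arXiv:2610.31869, 2026.

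H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12:134–139, 1918.

H. Liang, K. Balasubramanian, and L. Lai. Transformers handle endogeneity in in-context linear regression. *ICLR*, 2025.

A. Mahankali, T. B. Hashimoto, and T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.

A. Vlontzos, G. Papanastasiou, B. Kainz, and S. Tsaftaris. Entangled by design: Spurious intra-variable signal routing in tabular in-context learners. arXiv:2607.25532, 2026.

J. von Oswald, E. Niklasson, E. Randazzo, J. Sacramento, A. Mordvintsev, A. Zhmoginov, and M. Vladymyrov. Transformers learn in-context by gradient descent. *ICML*, 2023.

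H. Wang, H. Zou, H. Li, H. Chi, Y. Shi, Y. Zhang, W. Yang, X. Liu, and Z. Lin. Transformers with endogenous in-context learning: Bias characterization and mitigation. *ICLR*, 2026.

R. Zhang, S. Frei, and P. L. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 25(49):1–55, 2024a.

R. Zhang, J. Wu, and P. L. Bartlett. In-context learning of a linear transformer block: Benefits of the MLP component and one-step GD initialization. arXiv:2402.14951, 2024b.

## Appendix

Appendix A contains the complete proof. Appendix B justifies the corrections and is not used in the proof.

## A Theoretical Analysis

### A.1 Proof of Lemma 1

Put $u=\hat w-w_\star$. The query pair is independent of $u$, so
$$\mathcal L=\mathbb E\big(u^\top x^{(n+1)}-\epsilon^{(n+1)}\big)^2=\mathbb E\big[u^\top\Sigma u-2c^\top u\big]+\sigma^2.$$
Since $c=\Sigma\delta$, this is (3).

Given $w_\star$, the vector $z$ is an average of $n$ i.i.d. copies of $xy$, with mean $\Sigma(w_\star+\delta)$. By (3) and $\mathcal L(G^b)\le\mathcal L(G^0)$,
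$$\mathbb E\|w^b-w_\star-\delta\|_\Sigma^2\le\mathbb E\big\|\Sigma^{-1}(z-\mathbb E[z\mid w_\star])\big\|_\Sigma^2\le\frac1{n\lambda_{\min}}\sum_{l=1}^d\mathbb E\operatorname{Var}(x_ly\mid w_\star)\le\rho^2.\qquad\square$$

### A.2 Proof of Theorem 1

Differentiating (3), with $\hat w[j]=-\langle Z,G^j\rangle$, gives
$$\nabla_j\mathcal L(G)=2\,\mathbb E\big[a^\top(w_\star+\delta-\hat w)\,Z\big]. \tag{9}$$
Since $a^\top\delta=\sigma^2r_j$, the value at $G^u$ is $2\sigma^2r_j\Gamma-2Q_j$. This proves (5). Conjugating by $\tilde U$ gives $K$ and $R$.

**Part (i).** In the free class, $G^b$ is an unconstrained minimizer, so $N_j=0$. For a single head, apply Cauchy–Schwarz to (9). Then use $|a^\top u|\le\Sigma_{jj}^{1/2}\|u\|_\Sigma$, the bound (4), and Jensen's inequality $\mathbb E\|Z\|_F^2\le\mathbb E\|m\|^4$.

**Part (ii).** We use two classical facts.

- If a sum of two independent real random variables is normal, then each is normal, possibly degenerate (Cramér, 1936).
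- Centered jointly normal variables satisfy $\operatorname{Cov}(f_1f_2,f_3f_4)=\mathbb E[f_1f_3]\mathbb E[f_2f_4]+\mathbb E[f_1f_4]\mathbb E[f_2f_3]$ (Isserlis, 1918).

If $r\ne0$, apply the first fact to $u^\top x=(u^\top r)\epsilon+u^\top\kappa$ for all $u$. It shows that $(x,\epsilon)$ is jointly normal. If $r=0$, then $\epsilon$ is independent of $x$ and enters $Q_j$ only through its first two moments, so we may take it to be normal.

Put $g=\Sigma w_\star+c$ and $A=\mathbb E[mx^\top\mid w_\star]=\binom{\Sigma}{g^\top}$. Given $w_\star$, the second fact says that the covariance of $(a^\top x)(v^\top x)$ with $mm^\top$ is $AHA^\top$. Distinct samples are conditionally independent, so
$$Q_j=\eta\,\mathbb E[(a^\top\Sigma v)Z]-J(a)+\frac\eta n\,\mathbb E\begin{pmatrix}\Sigma H\Sigma&\Sigma Hg\\g^\top H\Sigma&g^\top Hg\end{pmatrix}.$$

For frozen $v$, substitute $\mathbb Eg=c$ and $\mathbb Egg^\top=\Sigma^2+cc^\top$ to obtain (7).

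For $v=w_\star$, put $h=\Sigma a+(\operatorname{tr}\Sigma)a$. Then $\mathbb EH=0$, $\mathbb E[Hg]=h$ and $\mathbb E[g^\top Hg]=2c^\top h$. The two expectations in the display are therefore $J(\Sigma a)$ and $J(h)$, which gives (6). $\square$

### A.3 Proof of Theorem 2

The identity in (8) holds with
$$\zeta=\eta(\hat\Sigma-\Sigma)w_\star-(w^b-w_\star-\delta).$$
Since $w_\star$ is isotropic and independent of $\hat\Sigma$, coordinate $j$ of the first term has second moment
$$\eta^2\sum_l\operatorname{Var}(\hat\Sigma_{jl})\le\eta^2d\kappa_Z/n.$$
By (4), coordinate $j$ of the second term has second moment at most $d\kappa_Z/(n\lambda_{\min}^2)$. The triangle inequality in $L^2$ gives the bound in (8).

Put $q=\sum_lq_l$. By Markov's inequality, $|\zeta_j|\le C_0\sqrt{d\kappa_Z/(nq)}$ with probability at least $1-q$. Finally, $\sqrt{d/q}\le\sum_lq_l^{-1/2}$, because each $q_l\le q$. $\square$

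### A.4 Proof of Corollary 1

We have
$$\kappa_Z\ge\operatorname{Var}\big(\mathbb E[y^2\mid w_\star]\big)=2\|\Sigma\|_F^2+4\|c\|^2.$$
Assumption 2 gives $\Sigma_{jj}\ge1$ and $\Sigma\succeq\sigma^2rr^\top$. Thus each of $1$, $\|\Sigma\|_F$, $\|c\|$ and $\sigma^2\|r\|^2$ is at most $\sqrt{\kappa_Z}$.

Let $D=\Delta^w_{est}[j]-C_1r_j\sigma^2\sum_lr_l\sum_kw_\star[k]$. Bounding the three terms of (8) and the subtracted term in turn,
$$\|D\|_{L^2}\le\Big(\lambda_{\min}^{-1}+(|\eta|+1)+C_0\sqrt d+d|C_1|\Big)\sqrt{\kappa_Z}=C_2\sqrt{\kappa_Z}.$$
By Markov's inequality, $D\ge-C_2\sqrt{\kappa_Z/q}$ with probability at least $1-q$. This suffices because $\kappa_Z\ge1$ and $q_l\le q$. $\square$

**Fixed tasks.** Both $\mathbb E[\zeta_j^2\mid w_\star=w]$ and $\mathbb E[D^2\mid w_\star=w]$ are nonnegative polynomials in $w$ of degree at most four. On the finite-dimensional space of polynomials of degree at most four, $p\mapsto\mathbb E|p(w_\star)|$ is a norm. Hence $p(w)\le C(d,w)\,\mathbb Ep(w_\star)$ for nonnegative $p$. Conditional Markov inequalities give the fixed-task versions.

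## B Corrections to the Earlier Analysis

Sections B.1 and B.3 use the instance
$$d=2,\qquad \epsilon\sim\mathcal N(0,1),\qquad r=(\tfrac12,-\tfrac12),\qquad \kappa\sim\mathcal N(0,\tfrac54I-rr^\top).$$
It satisfies both assumptions, with $\Sigma=\frac54I$ and $\delta=(\frac25,-\frac25)$.

### B.1 A Single Head Need Not Be Stationary in $G^j$

In this instance, for every $n$, no single head has $\nabla_1\mathcal L=0$. So (W36) fails for that class, and $N_j$ cannot be omitted from (5).

*Proof.* The variable $\xi=\epsilon-\delta^\top x$ is $\mathcal N(0,\frac35)$ and independent of $x$. Put $y'=y-\delta^\top x=w_\star^\top x+\xi$.

The span of the entries of $Z$ consists of the averages $\frac1n\sum_i\phi(x^{(i)},y'^{(i)})$ of quadratic forms $\phi$. The form is unique, because the samples have a joint density. Let $\Pi$ be the $L^2$ projection onto this span. If $\nabla_1\mathcal L=0$, then (9) gives
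$$\hat w[1]=\Pi(w_\star[1])+\tfrac25\,\Pi1.$$

The sign change $(w_\star,\xi)\mapsto(-w_\star,-\xi)$ preserves the law and the span. So do simultaneous orthogonal transformations of $w_\star$ and the $x^{(i)}$. All these maps therefore commute with $\Pi$. It follows that the form of $\Pi(w_\star[1])$ is odd in $y'$, and that the form of $\Pi1$ is $\alpha\|x\|^2+\beta y'^2$.

At $y'=0$, the form of $\hat w[1]$ is thus $\frac25\alpha\|x\|^2$. For a single head it is a product of two linear forms, so it vanishes at some $x\ne0$. Hence $\alpha=0$.

Put $X=\frac1n\sum_i\|x^{(i)}\|^2$ and $Y=\frac1n\sum_i(y'^{(i)})^2$. Since $1-\beta Y$ is orthogonal to $X$ and $Y$,
$$\frac{\mathbb E[XY]}{\mathbb EX\,\mathbb EY}=\frac{\mathbb E[Y^2]}{(\mathbb EY)^2}.$$
Given the features, $Y$ has mean $X+\frac35$. Also $\operatorname{Var}X=(\mathbb EX)^2/n$. The left side is therefore $1+\mathbb EX/(n\mathbb EY)<1+1/n$.

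Given $w_\star$, the $y'^{(i)}$ are i.i.d. centered normal, so $\mathbb E[Y^2\mid w_\star]=(1+2/n)\,\mathbb E[Y\mid w_\star]^2$. By Jensen's inequality the right side is at least $1+2/n$, a contradiction. $\square$

### B.2 The Entries of (W31)

Take the free class and the frozen convention, with Gaussian data, $\operatorname{Cov}\kappa=I$ and $r=e_l$ for some $l\ne j$. Then $\Sigma$ is diagonal and $r_j=0$. By (5) and (7), entry $(l,d+1)$ of $\Delta^j_{pre}$ is $2\eta\lambda_j^2v_j\sigma^2r_l$, whereas (W31) gives zero.

The calculation (W46) puts $r_j$ in place of $\mathbb Ex_j^2=\lambda_j$. This substitution also produces the factor $r_j\sum_lr_l$ in the leading term of (T2). Theorems 1 and 2 replace (W31) and the constants derived from it in (W63).

### B.3 Confounding Strengths Do Not Cancel

Remark 2 of Wang et al. infers that the bias cancels when $\sum_lr_l=0$. In our instance this sum is zero, yet (4) gives $w^b-w_\star\to(\frac25,-\frac25)$ in $L^2$. In general, for $\sigma>0$, the limiting bias $\sigma^2\Sigma^{-1}r$ vanishes only when $r=0$.
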